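# Unbiased estimation in multi-stage adaptive enrichment designs given only the final selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive enrichment trials withdraw unpromising patient subpopulations at interim analyses, which biases the usual estimate of the treatment effect in the population that remains. For two-stage trials with known variance and interval-type selection rules, Li, Stallard, Glimm and Kimani (2026) obtained the uniformly minimum variance conditional unbiased estimator (UMVCUE) given the selected population, and left the multi-stage case open. Existing multi-stage theory conditions on all interim decisions. We condition only on the population finally selected, so the sample sizes remain random.

We assume normal outcomes with a common variance, known or unknown, and enrolment proportional to prevalence. For any number of stages, we prove that the UMVCUE exists, and identify it, under one condition: the pooled estimate of a group dropped at the second or a later interim analysis must avoid some fixed interval. All two-stage rules qualify, as do the usual threshold rules. The condition cannot simply be omitted. For drop-the-losers selection with known variance and pre-specified stage sizes per subpopulation, we give explicit inequalities that are necessary and sufficient for a UMVCUE to exist among finite-variance estimators. With equal prevalences and equal stage sizes per subpopulation, it exists exactly when there are at most three stages or at least two subpopulations are selected.

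*Key words:* Adaptive enrichment design; Completeness; Drop-the-losers design; Multi-stage design; Point estimation; Subpopulation selection.

## 1 Introduction

A treatment may help some patients and not others. An adaptive enrichment trial allows for this by recruiting broadly at first and closing subpopulations as evidence against them accumulates. There is often more than one opportunity to do so: the ENRICH trial (Pradilla et al., 2024) scheduled six interim analyses. The same final population can then be reached by several sequences of decisions, which we call *paths*. Since the data choose the population, the maximum likelihood estimator of its treatment effect is generally biased.

The standard correction goes back to Cohen and Sackrowitz (1989). The last-stage estimate is unbiased given the selection, and its conditional expectation given a complete sufficient statistic is the uniformly minimum variance conditional unbiased estimator (UMVCUE). Kimani et al. (2018) carried this out for a particular enrichment rule, and Robertson and Glimm (2019) for two-stage treatment selection with unknown variance. Li et al. (2026a, Theorem 1) gave a single formula for a class $\mathcal D$ of two-stage enrichment rules with known variance. They pose the extension to more stages as an open problem.

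The closest multi-stage work concerns treatment selection. Bowden and Glimm (2014) constructed unbiased estimators for drop-the-losers trials and described the obstacles to identifying a UMVCUE. Stallard and Kimani (2018) obtained UMVCUEs for any specified rule, given the selections made in the course of the trial. Conditioning on the path in this way fixes the sample sizes, and completeness follows from the theory of exponential families.

The estimand, however, depends only on the final population, and there are good reasons to condition on no more than is needed (Fithian et al., 2014). An estimator that is unbiased given the final population could, in principle, offset a bias on one path against a bias on another and so reduce its variance. Optimality given the path says nothing about such competitors. The exponential family argument does not apply either, because the sample sizes are random. In group sequential trials, random sample sizes are known to destroy completeness, and a minimum variance unbiased estimator can fail to exist (Liu and Hall, 1999; Liu et al., 2006; see also Lehmann and Stein, 1950).

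This paper studies estimation given the final population alone, for normal outcomes, and has two main results.

- Theorem 1 shows that, for a broad class $\mathcal G$ of rules with any number of stages, biases on different paths cannot cancel. The sufficient statistic is complete and the UMVCUE exists, whether or not the variance is known. The theorem of Li et al. (2026a) is a special case.
- Theorem 2 settles the existence question for drop-the-losers rules with known variance and pre-specified stage sizes per subpopulation. With three or more stages these rules lie outside $\mathcal G$, and existence is decided by a sharp threshold in the stage sizes.

The estimator in both theorems is the familiar Rao–Blackwell construction. The contribution is to establish when it is optimal in the larger class of competitors, and when no estimator is.

## 2 Problem Definition

### 2.1 Setting and notation

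We keep close to the notation of Li et al. (2026a). There are $k$ disjoint subpopulations, indexed by $\mathcal K=\{1,\dots,k\}$, with known prevalences $p_m>0$. For $\mathcal I\subseteq\mathcal K$ put $p_{\mathcal I}=\sum_{m\in\mathcal I}p_m$.

Outcomes are independent, with law $N(\mu_{ma},\sigma^2)$ in subpopulation $m$ and arm $a\in\{0,1\}$. The parameter $\theta$ consists of the unrestricted means, together with $\sigma^2>0$ if it is unknown. The treatment effects are $\Delta_m=\mu_{m1}-\mu_{m0}$ and $\Delta_{\mathcal I}=\sum_{m\in\mathcal I}p_m\Delta_m/p_{\mathcal I}$.

The trial has $J\ge2$ stages, with active sets
$$\mathcal K=\mathcal E_1\supseteq\mathcal E_2\supseteq\dots\supseteq\mathcal E_J .$$
A selection rule $D$ specifies $\mathcal E_{j+1}$ as a measurable function of the outcomes of stages $1,\dots,j$. An empty set stops the trial.

In stage $j$, each $m\in\mathcal E_j$ contributes an even number $p_mw_j$ of patients, half to each arm. Here $w_j>0$ is any pre-specified function of $(\mathcal E_1,\dots,\mathcal E_j)$. The choice $w_j=n_j/p_{\mathcal E_j}$ gives fixed stage totals $n_j$, as in Li et al. (2026a). Write $W_j=w_1+\dots+w_j$.

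The path is $\boldsymbol T=(T_m)_{m\in\mathcal K}$, where $T_m=\max\{j:m\in\mathcal E_j\}$. The final sample sizes are $N_m=p_mW_{T_m}$. We fix a non-empty $\mathcal E$ for which
$$A=\{\mathcal E_J=\mathcal E\}$$
has positive probability, and let $\mathcal T$ be the set of paths in $A$ that have positive probability.

### 2.2 Definition of the statistics

For $\mathcal I\subseteq\mathcal E_j$, let $X_{\mathcal I,j}$ be the treatment-minus-control mean difference among the stage $j$ patients of $\mathcal I$. Let $\bar X_{\mathcal I,j}$ be the same difference over stages $1,\dots,j$. The final estimates are $X_m=\bar X_{m,T_m}$, collected in the vector $\boldsymbol X$, and $X_{\mathcal I}=\bar X_{\mathcal I,J}$ for $\mathcal I\subseteq\mathcal E$.

Let $Z$ consist of $\boldsymbol T$, the $2k$ sample means by subpopulation and arm, and, if $\sigma^2$ is unknown, the residual sum of squares $Q$ about those means. By factorisation, $Z$ is sufficient.

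An estimator $g$ of $\Delta_{\mathcal I}$ is *conditionally unbiased* if $\mathbb E_\theta[g\mid A]=\Delta_{\mathcal I}$ for all $\theta$. A *UMVCUE* minimises $\operatorname{Var}_\theta(g\mid A)$, simultaneously for all $\theta$, within the class of conditionally unbiased estimators whose variance is finite at every $\theta$. Estimators are set to zero outside $A$.

The rule never sees stage $J$. Hence, for non-empty $\mathcal I\subseteq\mathcal E$, this class contains $X_{\mathcal I,J}$ and also
$$\hat\Delta_{\mathcal I}=\mathbb E[X_{\mathcal I,J}\mid Z].\tag{1}$$

By the *fixed trial* $\boldsymbol t$ we mean the non-adaptive trial that enrols according to the path $\boldsymbol t$ whatever the data. In it, $\bar X_{m,l}$ has variance $V_{m,l}=4\sigma^2/(p_mW_l)$, and $\operatorname{Cov}(\bar X_{m,l},\bar X_{m,l'})=V_{m,\max(l,l')}$. Consequently, given $\boldsymbol X=\boldsymbol x$, the sequences
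$$\bar X_{m,t_m},\ \bar X_{m,t_m-1},\ \dots,\ \bar X_{m,1}\qquad(m\in\mathcal K)\tag{2}$$
are independent random walks started at $x_m$. The step from $l$ to $l-1$ has law $N(0,V_{m,l-1}-V_{m,l})$.

When $\sigma^2$ is known and $D$ uses only the mean differences, we write $h_{\boldsymbol t}(\boldsymbol x)$ for the probability that $D$, applied to these walks, produces the path $\boldsymbol t$. It involves no unknown parameter.

### 2.3 Interim subpopulation selection rule

Let $\mathcal B_j=\mathcal E_j\setminus\mathcal E_{j+1}$ be the group dropped at interim analysis $j$. A rule belongs to the class $\mathcal G$ if there is a non-empty open interval $\Gamma$ such that
$$\bar X_{\mathcal B_j,j}\notin\Gamma\quad\text{whenever }2\le j\le J-1,\ \ \mathcal B_j\ne\varnothing\ \text{ and }\ \mathcal E_{j+1}\ne\varnothing .\tag{3}$$

Typically $\Gamma=(b,\infty)$, so that a group is not dropped while its pooled estimate exceeds $b$. The constant $b$ may be arbitrarily large. Nothing is required of the first interim analysis or of decisions to stop the whole trial. In particular, $\mathcal G$ contains every two-stage rule.

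## 3 Examples of subpopulation selection rules

### 3.1 Rules in class $\mathcal G$

*Two subpopulations.* The rule of Li et al. (2026b) keeps both subpopulations if the overall estimate exceeds a threshold $\Delta_*$. Failing that, it keeps the better one if its estimate exceeds $\Delta_*$, and otherwise stops. Apply it to the cumulative estimates at every analysis at which both are active. Dropping subpopulation 2 alone requires $\bar X_{1,j}>\Delta_*\ge\bar X_{\mathcal K,j}$, and hence $\bar X_{2,j}<\Delta_*$. The other case is symmetric, so (3) holds with $\Gamma=(\Delta_*,\infty)$.

*Ordered subpopulations.* The rule of Kimani et al. (2018), repeated at each analysis, keeps the largest active set $\{1,\dots,m\}$ whose estimate is at least $\Delta_*$. When it enriches, $\bar X_{\mathcal E_j,j}<\Delta_*\le\bar X_{\mathcal E_{j+1},j}$, so $\bar X_{\mathcal B_j,j}<\Delta_*$. Thus (3) holds, even though individual members of $\mathcal B_j$ can have arbitrarily large estimates.

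*Separate futility boundaries.* If $m$ is dropped only when $\bar X_{m,j}\le b_{m,j}$, for finite constants $b_{m,j}$, take $\Gamma=(\max b_{m,j},\infty)$.

*Any rule with a safeguard.* An arbitrary rule may use ranks, $t$-statistics or posterior probabilities. It enters $\mathcal G$ once we cancel any decision to drop a group whose pooled estimate exceeds a fixed $b$.

### 3.2 Drop-the-losers selection rule

Fix positive integers $d_1,\dots,d_J$ with sum $k$. At interim analysis $j$, drop the $d_j$ active subpopulations with the smallest $\bar X_{m,j}$, so that $d_J$ are finally selected. This is the multi-stage form of pick-the-winner. The set $\mathcal T$ consists of all $\boldsymbol t$ with $\{m:t_m=J\}=\mathcal E$ and with $d_j$ entries equal to $j$ for each $j$.

A subpopulation can be dropped at any value of its estimate. For $J\ge3$ the rule is therefore not in $\mathcal G$.

## 4 Methodology

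### 4.1 The UMVCUE for any number of stages

**Theorem 1.** *Let $J\ge2$ and $D\in\mathcal G$, let $\sigma^2$ be known or unknown, and let $\varnothing\ne\mathcal I\subseteq\mathcal E$.*

*(a) The statistic $Z$ is complete given $A$. Every estimator of $\Delta_{\mathcal I}$ that is unbiased given $A$ is unbiased given $\boldsymbol T=\boldsymbol t$, for each $\boldsymbol t\in\mathcal T$.*

*(b) The estimator $\hat\Delta_{\mathcal I}$ is the almost surely unique UMVCUE of $\Delta_{\mathcal I}$. It also minimises the conditional risk, for every convex loss, among all conditionally unbiased estimators.*

*(c) If $\sigma^2$ is known and $D$ uses only the mean differences, then*
$$\hat\Delta_{\mathcal I}=X_{\mathcal I}-v_{\mathcal I}^2\sum_{m\in\mathcal I}\frac{\partial\log h_{\boldsymbol T}}{\partial x_m}(\boldsymbol X),\qquad v_{\mathcal I}^2=\frac{4\sigma^2}{p_{\mathcal I}W_J}.\tag{4}$$

*Proof.* The argument has three steps, which are carried out in Appendices A.1 and A.2.

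1. Take an unbiased estimator of zero and shift the effects of a suitable group of dropped subpopulations by a common amount. The contribution of the paths on which that group is sampled most turns out to be a Gaussian convolution, and so has an analytic density.
2. By (3), this density vanishes on an interval, and hence everywhere. Repeating the argument separates all the paths.
3. On a single path the model is a full exponential family. This gives (a) and (b), and differentiating $h_{\boldsymbol t}$ gives (c). ∎

Formula (4) is of Tweedie type (Efron, 2011). Its derivation does not use (3).

To recover the two-stage result, take $J=2$ and fixed totals. For a rule in $\mathcal D$, the event $A$ has the form $\{L<X_{\mathcal E,1}<U\}$, where $L$ and $U$ depend on the stage 1 estimates outside $\mathcal E$. With $r=n_1p_{\mathcal E}/n_2$ and $x_{\mathcal E}=\sum_{m\in\mathcal E}p_mx_m/p_{\mathcal E}$,
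$$h_{\boldsymbol t}(\boldsymbol x)=\Phi\big[\sqrt r\,(U-x_{\mathcal E})/v_{\mathcal E}\big]-\Phi\big[\sqrt r\,(L-x_{\mathcal E})/v_{\mathcal E}\big],$$
and (4) becomes the formula of Li et al. (2026a, Theorem 1). For $J=2$ there is only one path in $A$, so steps 1 and 2 matter only when $J\ge3$.

### 4.2 A sharp existence criterion for drop-the-losers selection

For $\boldsymbol t\in\mathcal T$ and $j\ge2$, let $p_j^*(\boldsymbol t)$ be the second largest of the prevalences $p_m$ with $t_m\le j$, counted with multiplicity.

**Theorem 2.** *Consider the rule of Section 3.2, with $\sigma^2$ known and $w_1,\dots,w_J$ non-random. A UMVCUE of $\Delta_{\mathcal E}$ given $A$ exists if and only if*
$$p_j^*(\boldsymbol t)\,\frac{W_j+W_{j-1}}{W_j-W_{j-1}}\ \le\ \sum_{i:\,t_i>j}\frac{p_iW_{t_i}}{W_{t_i}-W_j}\qquad\text{for all }\boldsymbol t\in\mathcal T,\ 2\le j\le J-1 .\tag{5}$$
*When it exists, it is $\hat\Delta_{\mathcal E}$, given by (4).*

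*Proof.* The full proof is in Appendices A.3 and A.4. In outline:

1. A subpopulation with a large estimate is dropped only with a probability that has a Gaussian tail. Under (5) the tail is thin enough for a one-sided uncertainty principle to take the place of (3).
2. If (5) fails, exchanging two subpopulations dropped at consecutive analyses produces many unbiased estimators of zero with finite variance.
3. A UMVCUE is uncorrelated with all of these, which forces it to ignore the estimate from one dropped subpopulation. A limiting argument shows that it cannot do so. ∎

The theorem includes fixed stage totals when the prevalences are equal, because $p_{\mathcal E_j}$ is then non-random.

**Corollary 3.** *In Theorem 2, let the prevalences be equal and $w_1=\dots=w_J$. A UMVCUE exists if and only if $J\le3$ or $d_J\ge2$.*

*Proof.* Condition (5) reads $2j-1\le\sum_{l>j}d_l\,l/(l-j)$ for $2\le j\le J-1$. It is empty when $J=2$.

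If $d_J=1$, the case $j=J-1$ says $2J-3\le J$. This fails for $J\ge4$. For $J=3$ it holds and is the only case.

If $d_J\ge2$, put $s=J-j$. The right-hand side is at least $j\big(1/s+\sum_{i=1}^s1/i\big)\ge2j$. ∎

The design with $J=3$ and $d_3=1$ gives equality in (5). The proof of existence there relies on the convention of Section 2.2 that competitors have finite variance at every parameter value.

### 4.3 A closed form when the outcome variance is unknown

For unknown $\sigma^2$, Li et al. (2026a) substitute an estimate into their formula. Theorem 1 gives an exact alternative. The calculation follows the approach of Cohen and Sackrowitz (1989) and Robertson and Glimm (2019).

**Corollary 4.** *Let $J=2$ with fixed totals, let $D\in\mathcal D$, and let $\sigma^2$ be unknown. Put $\nu=n_1+n_2-2k$,*
$$c=\Big\{\frac{4Q}{n_1p_{\mathcal E}}-\frac{4Q}{n_1p_{\mathcal E}+n_2}\Big\}^{1/2},\quad \xi_-=\max\Big\{-1,\frac{L-X_{\mathcal E}}c\Big\},\quad \xi_+=\min\Big\{1,\frac{U-X_{\mathcal E}}c\Big\}.$$
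*The UMVCUE of $\Delta_{\mathcal E}$ is*
$$X_{\mathcal E}+rc\,\frac{(1-\xi_+^2)^{(\nu-1)/2}-(1-\xi_-^2)^{(\nu-1)/2}}{(\nu-1)\int_{\xi_-}^{\xi_+}(1-\xi^2)^{(\nu-3)/2}\,d\xi}.$$

*Proof.* In the fixed trial, given the sample means and $Q$, the residual vector is uniform on a sphere of radius $\sqrt Q$ in a space of dimension $\nu\ge2$. The difference $X_{\mathcal E,1}-X_{\mathcal E}$ is a linear functional of this vector, with norm $c/\sqrt Q$. It therefore equals $c\xi$, where $\xi$ has density proportional to $(1-\xi^2)^{(\nu-3)/2}$ on $(-1,1)$. Selection truncates $\xi$ to $(\xi_-,\xi_+)$. Taking the mean of $X_{\mathcal E,2}=X_{\mathcal E}-rc\xi$ gives the result. ∎

## 5 Worked Example

Take three equally prevalent subpopulations and three stages, with one loser dropped at each interim analysis and $\sigma^2$ known. Condition (5) becomes
$$2w_1w_3\le w_2(w_1+w_2).$$
With 100 patients per active subpopulation in every stage, a UMVCUE exists. If the last stage has 102 patients, none exists. For fixed totals the condition is $8n_1n_3\le n_2(2n_1+3n_2)$, so there is no UMVCUE when $n_1=n_2=n_3$.

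Suppose that subpopulation 3 is dropped first and subpopulation 2 second. Write $V_l=V_{1,l}$ and
$$s_l=\sqrt{V_l-V_3},\qquad \varrho=s_2/s_1,\qquad z_1=(X_1-X_3)/s_1,\qquad z_2=(X_1-X_2)/s_2 .$$
By (2), $h_{\boldsymbol T}(\boldsymbol X)$ is the bivariate normal probability $\Phi_2(z_1,z_2;\varrho)$ times a factor free of $X_1$. Hence
$$\hat\Delta_1=X_1-\frac{V_3}{\Phi_2(z_1,z_2;\varrho)}\left\{\frac{\phi(z_1)}{s_1}\Phi\Big(\frac{z_2-\varrho z_1}{\sqrt{1-\varrho^2}}\Big)+\frac{\phi(z_2)}{s_2}\Phi\Big(\frac{z_1-\varrho z_2}{\sqrt{1-\varrho^2}}\Big)\right\}.$$

With $\sigma=1$ and 100 patients per active subpopulation and stage, $\varrho=1/2$. If the three final estimates coincide, then $\Phi_2=1/3$ and the winner's estimate is reduced by $0.147$.

## 6 Discussion

For rules in $\mathcal G$, there is no need to choose between conditioning on the final population and conditioning on the path. The two requirements admit the same unbiased estimators and have the same optimum. For drop-the-losers selection they can differ. When (5) fails, $\hat\Delta_{\mathcal E}$ remains conditionally unbiased and remains optimal given the path. Given only the final population, however, it is beaten at some parameter value, as is every other conditionally unbiased estimator.

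Adding the safeguard of Section 3.1 to such a design restores a UMVCUE, however large $b$ is. Existence thus depends on how a rule treats extreme data, and non-existence alone is not a reason to reject a design.

Several cases remain open. We have not treated sample size re-estimation beyond dependence on the active sets, the effects in dropped subpopulations, or non-normal outcomes. Theorem 2 does not cover unknown variance, or fixed stage totals with unequal prevalences.

## A Appendix

A statistic $u$ is *null* if it is integrable with mean zero at every $\theta$. We call it *square integrable* if $\mathbb E_\theta u^2<\infty$ at every $\theta$. We write $\mathbb E[u;C]$ for $\mathbb E[u\mathbf 1_C]$.

### A.1 Two lemmas

The second part of the first lemma is a one-sided variant of the uncertainty principle of Hardy (1933). The proof adapts the classical Phragmén–Lindelöf argument for that theorem.

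**Lemma 5.** *Let $\rho$ be a finite signed measure on $\mathbb R$, let $\varepsilon>0$, and let $q$ be the continuous density of $\rho*N(0,\varepsilon)$. Then $q\equiv0$ if either*

*(i) $q$ vanishes on a non-empty open interval, or*

*(ii) $\int_0^\infty|q(s)|\,e^{s^2/(2\varepsilon)+\lambda s}\,ds<\infty$ for every $\lambda>0$.*

*Proof.* The function $H(z)=\int\exp\{z\xi/\varepsilon-\xi^2/(2\varepsilon)\}\,\rho(d\xi)$ is entire. For real $s,x,y$,
$$H(s)=\sqrt{2\pi\varepsilon}\;e^{s^2/(2\varepsilon)}q(s),\qquad |H(x+iy)|\le\|\rho\|\,e^{x^2/(2\varepsilon)} .$$
Case (i) follows from the identity theorem.

In case (ii), fix $\delta>0$ and put $F(z)=\int_0^\delta H(z+s)\,ds$. Then $|F(x+iy)|\le c_0e^{x^2/\varepsilon}$ for some constant $c_0$. For $\lambda>0$ let $F_\lambda(z)=e^{\lambda z}F(z)$, and put $\kappa=1+1/\varepsilon$. By (ii) and the growth bound, there is a constant $c_\lambda$ with
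$$|F_\lambda(x)|\le c_\lambda,\qquad |F_\lambda(x+iy)|\le c_\lambda e^{\kappa x^2}\qquad(x\ge0).$$

For $\eta>0$, the function $F_\lambda(z)e^{i\eta z^2}$ has modulus $|F_\lambda(z)|e^{-2\eta xy}$. This is at most $c_\lambda$ on the positive real axis and on the sector $\{x\ge0,\ y\ge\kappa x/(2\eta)\}$. The rest of the first quadrant is a sector of opening less than $\pi/2$, and the function has order at most 2. The Phragmén–Lindelöf principle gives the same bound there.

Letting $\eta\downarrow0$ and using $F(\bar z)=\overline{F(z)}$, we find that $F_\lambda$ is bounded on the right half-plane. It is therefore bounded there by its supremum on the imaginary axis, which is at most $c_0$. Thus $|F(x)|\le c_0e^{-\lambda x}$ for all $x,\lambda>0$, and so $F\equiv0$. Since $\delta$ was arbitrary, $H\equiv0$. ∎

Now fix $\theta$ and a non-empty $\mathcal B\subseteq\mathcal K$, and put
$$I=\sum_{m\in\mathcal B}\frac{N_m}{4\sigma^2},\qquad S=\sum_{m\in\mathcal B}\frac{N_m(X_m-\Delta_m)}{4\sigma^2}.$$
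Let $\theta(z)$ be obtained from $\theta$ by adding $z/2$ to $\mu_{m1}$ and subtracting $z/2$ from $\mu_{m0}$, for each $m\in\mathcal B$. The rule does not involve the parameter, so the likelihood ratio of the observed data is
$$dP_{\theta(z)}/dP_\theta=\exp(zS-z^2I/2).\tag{6}$$

The next lemma uses Laplace transforms to study null statistics, in the spirit of Liu and Hall (1999).

**Lemma 6.** *Let $u$ be null and vanish outside an event $C$.*

*(a) If $I$ is constant on $C$, then $\mathbb E_\theta[u\,\psi(S)]=0$ for every bounded measurable $\psi$.*

*(b) Suppose that on $C$ either $I=I^*$ or $I\le I^*-\varepsilon$, for constants $I^*$ and $\varepsilon>0$. Put $C^*=C\cap\{I=I^*\}$. Then $\mathbb E_\theta[u;C^*]=0$ if either*

*(i) $S$ avoids a fixed non-empty open interval on $C^*$, or*

*(ii) $\mathbb E_\theta\big[|u|\,e^{S^2/(2\varepsilon)+\lambda S};\,C^*,\,S>0\big]<\infty$ for every $\lambda>0$.*

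*Proof.* For each of the finitely many values $\iota$ that $I$ takes on $C$, define the signed measure $\Lambda_\iota(ds)=\mathbb E_\theta[u;\,I=\iota,\,S\in ds]$. By (6), these measures have all exponential moments, and
$$\sum_\iota e^{-\iota z^2/2}\int e^{zs}\Lambda_\iota(ds)=0\qquad(z\in\mathbb R).$$
In (a) there is only one term, so its measure is zero.

In (b), multiply by $e^{I^*z^2/2}$. Uniqueness of Laplace transforms gives
$$\Lambda_{I^*}=-\sum_{\iota<I^*}\Lambda_\iota*N(0,I^*-\iota).$$
Every variance on the right is at least $\varepsilon$, so $\Lambda_{I^*}=\rho*N(0,\varepsilon)$ for a finite signed measure $\rho$. Also $|\Lambda_{I^*}|(ds)\le\mathbb E_\theta[|u|;\,C^*,\,S\in ds]$. In either case Lemma 5 gives $\Lambda_{I^*}=0$. ∎

### A.2 Proof of Theorem 1

**Separating the paths.** We claim that if $\mathcal V\subseteq\mathcal T$ and $u$ is null and vanishes outside $C=\{\boldsymbol T\in\mathcal V\}$, then $u\mathbf 1\{\boldsymbol T=\boldsymbol t\}$ is null for each $\boldsymbol t\in\mathcal V$. We use induction on $|\mathcal V|$, the case $|\mathcal V|=1$ being trivial.

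Let $|\mathcal V|\ge2$, and write $N_m(\boldsymbol t)$ for the sample sizes on path $\boldsymbol t$. Let $\mathcal M$ be the set of $m\notin\mathcal E$ for which $N_m$ is not constant on $\mathcal V$.

This set is non-empty. Indeed, consider the first interim analysis $j$ at which two paths of $\mathcal V$ differ. They share $W_j$, and some $m$ is dropped on one and retained on the other. Then $m\notin\mathcal E$, and $N_m$ equals $p_mW_j$ on the first path and exceeds it on the second.

Define
$$\ell=\max_{m\in\mathcal M,\ \boldsymbol t\in\mathcal V}\frac{N_m(\boldsymbol t)}{p_m},\qquad \mathcal B(\boldsymbol t)=\{m\notin\mathcal E:\ N_m(\boldsymbol t)=p_m\ell\}.$$
Every ratio $N_m/p_m$ is at least the constant $W_1$, and those with $m\in\mathcal M$ are not constant. Hence $\ell>W_1$.

Choose $\mathcal B$ maximal under inclusion among the sets $\mathcal B(\boldsymbol t)$, $\boldsymbol t\in\mathcal V$. These sets agree outside $\mathcal M$, and at least one meets $\mathcal M$. Hence $\mathcal B$ meets $\mathcal M$.

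For $m\in\mathcal B$ we have $N_m\le p_m\ell$ throughout $\mathcal V$. This follows from the definition of $\ell$ if $m\in\mathcal M$, and from constancy otherwise. Thus $\sum_{m\in\mathcal B}N_m(\boldsymbol t)$ is largest exactly when $\mathcal B(\boldsymbol t)\supseteq\mathcal B$. By maximality, this happens exactly on
$$\mathcal V^*=\{\boldsymbol t\in\mathcal V:\mathcal B(\boldsymbol t)=\mathcal B\}.$$
The set $\mathcal V^*$ is non-empty, and it is a proper subset of $\mathcal V$ because $\mathcal B$ meets $\mathcal M$.

Along each path $W_1<\dots<W_J$. On a path of $\mathcal V^*$, therefore, $\mathcal B$ is precisely the group dropped at the analysis $j$ with $W_j=\ell$, and $2\le j\le J-1$.

Fix $\theta$, form $I$ and $S$ for this $\mathcal B$, and let $I^*$ be the largest value of $I$ on $C$. On $\{\boldsymbol T\in\mathcal V^*\}$ we have $S=I^*(\bar X_{\mathcal B,j}-\Delta_{\mathcal B})$. By (3), $S$ avoids the interval $I^*(\Gamma-\Delta_{\mathcal B})$ there. Since $I$ takes finitely many values, Lemma 6(b)(i) applies and gives $\mathbb E_\theta[u;\boldsymbol T\in\mathcal V^*]=0$.

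As $\theta$ was arbitrary, both $u\mathbf 1\{\boldsymbol T\in\mathcal V^*\}$ and $u\mathbf 1\{\boldsymbol T\in\mathcal V\setminus\mathcal V^*\}$ are null. The induction hypothesis applies to each, which proves the claim.

**Parts (a) and (b).** Given $\boldsymbol T=\boldsymbol t$, the model is an exponential family. Its natural parameters are the $\mu_{ma}/\sigma^2$, together with $-1/(2\sigma^2)$ if the variance is unknown. They range over an open set, so $Z$ is complete given $\boldsymbol T=\boldsymbol t$ (Lehmann and Casella, 1998, Chapter 1, Theorem 6.22).

By the claim, a function of $Z$ that has mean zero given $A$ for all $\theta$ has mean zero on each path. It therefore vanishes almost surely on $A$. Next, if $g$ is conditionally unbiased, apply the claim to $(g-X_{\mathcal I,J})\mathbf 1_A$. This shows that $g$ is unbiased on each path, and completes (a).

By completeness, $\mathbb E[g\mid Z]=\hat\Delta_{\mathcal I}$ on $A$ for every conditionally unbiased $g$. Jensen's inequality gives (b), and strict convexity of squared error gives uniqueness.

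**Part (c).** Work in the fixed trial $\boldsymbol t$. The averages of the two arm means are independent of all the mean differences, so it suffices to condition on $\boldsymbol X=\boldsymbol x$. Let $F$ be the event that the rule produces $\boldsymbol t$, and let $m\in\mathcal E$.

In (2), $x_m$ affects the data seen by the rule only through $\bar X_{m,J-1}\sim N(x_m,s^2)$, where $s^2=V_{m,J-1}-V_{m,J}$. Differentiating this normal density under the integral gives
$$\frac{\partial h_{\boldsymbol t}}{\partial x_m}(\boldsymbol x)=s^{-2}\,\mathbb E\big[(\bar X_{m,J-1}-x_m)\mathbf 1_F\mid\boldsymbol X=\boldsymbol x\big].$$
Moreover,
$$X_{m,J}-X_m=-\frac{W_{J-1}}{w_J}(\bar X_{m,J-1}-X_m),\qquad \frac{W_{J-1}}{w_J}=\frac{V_{m,J}}{s^2}.\tag{7}$$
Dividing by $h_{\boldsymbol t}$, which is positive at almost every observed value, gives $\hat\Delta_m=X_m-V_{m,J}\,\partial\log h_{\boldsymbol t}/\partial x_m$. Averaging with weights $p_m/p_{\mathcal I}$ gives (4). ∎

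### A.3 Proof of Theorem 2: sufficiency

Because the $w_j$ are non-random, we may generate all $J$ stages for every subpopulation and let the trial observe only part of them. Define
$$\alpha_{m,j}=\frac2{V_{m,j-1}-V_{m,j}}+\frac1{V_{m,j}},\qquad \beta_j(\boldsymbol t)=\sum_{i:\,t_i>j}\frac1{V_{i,j}-V_{i,t_i}} .$$
Multiplying (5) by $W_j/(4\sigma^2)$ shows that, for given $\boldsymbol t$ and $j$, it is equivalent to
$$\alpha_{m,j}>\beta_j(\boldsymbol t)\ \text{ for at most one }m\text{ with }t_m\le j.\tag{8}$$

Assume (5). Let $u$ be null and square integrable, and let it vanish outside $A$. Fix $\boldsymbol t\in\mathcal T$ and put
$$C_j=\{\max(T_i,j)=\max(t_i,j)\text{ for all }i\}.$$
Then $C_{J-1}=A$ and $C_1=\{\boldsymbol T=\boldsymbol t\}$. We show by downward induction that each $u\mathbf 1_{C_j}$ is null.

Suppose this holds for some $j\ge2$. For $K>0$ let
$$C=C_j\cap\{|X_i|\le K\text{ for all }i\text{ with }t_i>j\}.$$
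Each such $N_i$ is constant on $C_j$. Applying Lemma 6(a) to these $i$ in turn shows that $u\mathbf 1_C$ is null.

Take $m$ with $t_m\le j$ and $\alpha_{m,j}\le\beta$, where $\beta=\beta_j(\boldsymbol t)$. Fix $\theta$. We apply Lemma 6(b) to $u\mathbf 1_C$ with
$$\mathcal B=\{m\},\qquad I^*=1/V_{m,j},\qquad \varepsilon=1/V_{m,j}-1/V_{m,j-1},$$
so that $C^*=C\cap\{T_m=j\}$. Note that $\alpha_{m,j}=2I^{*2}/\varepsilon-I^*$.

For any $\kappa>0$, the Cauchy–Schwarz inequality bounds the square of the expectation in condition (ii) by
$$\mathbb E_\theta\big[u^2e^{2(\lambda+\kappa)S};C^*\big]\cdot\mathbb E_\theta\big[e^{S^2/\varepsilon-2\kappa S};\,C^*,\,S>0\big].\tag{9}$$
The first factor is finite, by (6) and square integrability at $\theta(2\lambda+2\kappa)$.

For the second factor, observe that on $C^*$ we have $S=S'$, where $S'=I^*(\bar X_{m,j}-\Delta_m)\sim N(0,I^*)$. Also, every $i$ with $t_i>j$ outranks $m$ at analysis $j$, so on $C^*$
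$$\bar X_{i,j}-\bar X_{i,t_i}\ge\bar X_{m,j}-K .$$
The left-hand sides are centred normal variables with variances $V_{i,j}-V_{i,t_i}$. They are independent of each other and of $S'$. The Gaussian tail bound gives a constant $c$, not depending on $\kappa$, such that
$$P_\theta(C^*\mid S'=s)\le c\exp\{-\beta s^2/(2I^{*2})+cs\}\qquad(s>0).$$
The second factor in (9) is therefore at most a constant times
$$\int_0^\infty\exp\Big\{\frac{\alpha_{m,j}-\beta}{2I^{*2}}\,s^2+(c-2\kappa)s\Big\}\,ds .$$
This is finite for $\kappa>c/2$, including when $\alpha_{m,j}=\beta$.

Hence $u\mathbf 1_C\mathbf 1\{T_m=j\}$ is null, and so is $u\mathbf 1_C\mathbf 1\{T_m<j\}$. Both are square integrable and vanish outside $C$, so the argument can be repeated with another $m$.

By (8), we can in this way prescribe whether $T_m=j$ for all but at most one $m$ with $t_m\le j$. Exactly $d_j$ subpopulations leave at analysis $j$, so the status of the last one is then determined. Thus $u\mathbf 1_{C\cap C_{j-1}}$ is null. Letting $K\to\infty$, by dominated convergence, completes the induction.

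Completeness on each path now shows that $\hat\Delta_{\mathcal E}$ is the only square integrable, conditionally unbiased function of $Z$. By the Rao–Blackwell theorem it is the UMVCUE. ∎

### A.4 Proof of Theorem 2: necessity

Suppose that (5) fails and that $g$ is a UMVCUE.

Restrict to the submodel $\mu_{i0}+\mu_{i1}=0$, $i\in\mathcal K$, in which $(\boldsymbol T,\boldsymbol X)$ is sufficient, and replace $g$ by its conditional expectation $g_{\boldsymbol T}(\boldsymbol X)$. The law of any function of the mean differences depends only on $(\Delta_1,\dots,\Delta_k)$. For such functions, unbiasedness and finite variance in the submodel therefore carry over to the full model. It follows that the new $g$ has uniformly minimum variance among the square integrable, conditionally unbiased functions of the observed mean differences. We use only this property.

Let $j$ be the largest index at which (8) fails for some $\boldsymbol t$. There are then distinct $m,m'$ with $t_m,t_{m'}\le j$ for which both $\alpha_{m,j}$ and $\alpha_{m',j}$ exceed $\beta=\beta_j(\boldsymbol t)$. Permuting the entries of $\boldsymbol t$ that are at most $j$ does not change $\beta$. We may thus assume that $t_m=j$ and $t_{m'}=j-1$. Let $\boldsymbol t'$ be $\boldsymbol t$ with these two entries exchanged, and put $a=V_{m,j-1}-V_{m,j}$.

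**Step 1: a lower bound for $h_{\boldsymbol t}$.** Let $c_l=\max\{x_i:t_i=l\}$. By (2),
$$h_{\boldsymbol t}(\boldsymbol x)=\prod_iP\big(\bar X_{i,l}>c_l\text{ for all }l<t_i\ \big|\ \bar X_{i,t_i}=x_i\big)>0 .\tag{10}$$
Suppose that $|x_i|\le K$ for all $i\ne m$. Then $c_l\le K$ for $l\ne j$, and $c_j\le x_m^++K$.

The factor with $i=m$ is at least $2^{-J}\Phi\{(x_m-K)/\sqrt a\}$. To see this, require the first step of the walk to end above $K$ and the remaining steps to be positive.

For $i\ne m$, each constraint is an increasing event in the independent steps of the walk. Such events are positively correlated (Harris, 1960), so the factor is at least the product of their probabilities. It is therefore bounded below by a positive constant if $t_i\le j$. If $t_i>j$, it is at least a positive constant times
$$\Phi\big\{-(x_m^++2K)/\sqrt{V_{i,j}-V_{i,t_i}}\big\}.$$

Choose $b$ with $\max(\beta,1/a)<b<\alpha_{m,j}$. Considering $x_m\ge0$ and $x_m<0$ separately, we obtain a constant $c_K>0$ such that
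$$h_{\boldsymbol t}(\boldsymbol x)\ge c_K\,e^{-bx_m^2/2}\qquad\text{whenever }|x_i|\le K\text{ for all }i\ne m.\tag{11}$$
The corresponding bound holds for $\boldsymbol t'$ and $m'$.

**Step 2: null statistics.** Define the vectors
$$\boldsymbol X^{\boldsymbol t}=(\bar X_{i,t_i})_i,\qquad \boldsymbol X^{\boldsymbol t'}=(\bar X_{i,t'_i})_i,\qquad \boldsymbol X^\circ=(\bar X_{i,\min(t_i,t_i')})_i .$$
Let $\psi\ge0$ be bounded and measurable, with support in some cube $[-K,K]^k$. Put
$$f_{\boldsymbol t}(\boldsymbol x)=\mathbb E[\psi(\boldsymbol X^\circ)\mid\boldsymbol X^{\boldsymbol t}=\boldsymbol x].$$
This is $\psi$ convolved with $N(0,a)$ in coordinate $m$, and it involves no unknown parameter. Define $f_{\boldsymbol t'}$ likewise, and set
$$u=\mathbf 1\{\boldsymbol T=\boldsymbol t\}\frac{f_{\boldsymbol t}(\boldsymbol X)}{h_{\boldsymbol t}(\boldsymbol X)}-\mathbf 1\{\boldsymbol T=\boldsymbol t'\}\frac{f_{\boldsymbol t'}(\boldsymbol X)}{h_{\boldsymbol t'}(\boldsymbol X)} .$$
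Since $h_{\boldsymbol t}(\boldsymbol X^{\boldsymbol t})=P(\boldsymbol T=\boldsymbol t\mid\boldsymbol X^{\boldsymbol t})$, and similarly for $\boldsymbol t'$, both terms have mean $\mathbb E\psi(\boldsymbol X^\circ)$. Hence $u$ is null.

The first term has second moment $\mathbb E[(f_{\boldsymbol t}^2/h_{\boldsymbol t})(\boldsymbol X^{\boldsymbol t})]$. The function $f_{\boldsymbol t}$ vanishes unless $|x_i|\le K$ for all $i\ne m$. By (11), this moment is at most a constant times
$$\int\exp\Big\{-\frac{[(|x|-K)^+]^2}{a}+\frac{bx^2}2-\frac{(x-\Delta_m)^2}{2V_{m,j}}\Big\}\,dx .$$
The integral is finite because $b<\alpha_{m,j}$. The second term is handled in the same way, so $u$ is square integrable.

**Step 3: $g_{\boldsymbol t}$ does not depend on $x_m$.** For every real $\lambda$, the estimator $g+\lambda u$ competes with $g$. Hence $\mathbb E[gu]=0$ at every parameter value, that is,
$$\mathbb E\big[\psi(\boldsymbol X^\circ)\,g_{\boldsymbol t}(\boldsymbol X^{\boldsymbol t})\big]=\mathbb E\big[\psi(\boldsymbol X^\circ)\,g_{\boldsymbol t'}(\boldsymbol X^{\boldsymbol t'})\big].$$
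Both sides converge absolutely, since $\psi\ge0$ and $\mathbb E|gu|<\infty$. As $\psi$ is arbitrary, for Lebesgue-almost every $\boldsymbol y$,
$$\mathbb E[g_{\boldsymbol t}(\boldsymbol X^{\boldsymbol t})\mid\boldsymbol X^\circ=\boldsymbol y]=\mathbb E[g_{\boldsymbol t'}(\boldsymbol X^{\boldsymbol t'})\mid\boldsymbol X^\circ=\boldsymbol y],\tag{12}$$
again with absolute convergence.

The right side of (12) integrates over coordinate $m'$ only, and does not involve $\Delta_m$. The left side integrates $g_{\boldsymbol t}$ over coordinate $m$, against a normal law with fixed positive variance and mean $(W_{j-1}y_m+w_j\Delta_m)/W_j$.

Hold the other effects fixed. For almost every $\boldsymbol y$, (12) holds for all rational $\Delta_m$ at once. The normal integral on the left then converges for all real $\Delta_m$, is continuous in $\Delta_m$, and so is constant. By completeness of the normal location family, $g_{\boldsymbol t}$ is almost everywhere constant in coordinate $m$ when the other coordinates equal those of $\boldsymbol y$. After a change on a null set, $g_{\boldsymbol t}(\boldsymbol x)$ does not depend on $x_m$.

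**Step 4: passage to a shorter trial.** Let $\mathcal R=\{i:t_i\ge j\}$, which contains $m$ and $\mathcal E$. Consider the drop-the-losers trial on $\mathcal R$ that merges stages $1,\dots,j$ into its first stage and uses the numbers $d_j,\dots,d_J$. We mark its quantities with a tilde, and write $\tilde{\boldsymbol t}$ for the restriction of $\boldsymbol t$ to $\mathcal R$.

For this trial, (8) is required only at the original indices $l>j$. Each of its paths extends, by the entries of $\boldsymbol t$ outside $\mathcal R$, to a path of the original trial with the same $\beta_l$. Maximality of $j$ therefore shows that the shorter trial satisfies (8). Appendix A.3, which nowhere uses $\sum p_i=1$, applies to it. Thus its estimator (1), denoted $\tilde\Delta_{\mathcal E}$, is its only square integrable, conditionally unbiased function of $(\tilde{\boldsymbol T},\tilde{\boldsymbol X})$.

For $M=1,2,\dots$, set $\Delta_i=-M(j-t_i)$ for $i\notin\mathcal R$, leaving the effects in $\mathcal R$ free. Define
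$$F_M=\{|\bar X_{i,l}-\Delta_i|<M/2\text{ for all }i\notin\mathcal R,\ l\le J\},$$
$$H_M=\{\bar X_{i,l}>-M/2\text{ for all }i\in\mathcal R,\ l\le J\}.$$
Then $P(F_M)\to1$, and $H_M$ increases to the whole sample space of $\mathcal R$. On $F_M\cap H_M$, the original trial drops each $i\notin\mathcal R$ at analysis $t_i$ and afterwards agrees with the shorter trial.

Averaging over the data outside $\mathcal R$ therefore gives
$$G_M:=\mathbb E[g\mathbf 1_{F_M\cap H_M}\mid\text{data of }\mathcal R]=\mathbf 1_{H_M}\,\gamma_M(\tilde{\boldsymbol T},\tilde{\boldsymbol X}).$$
The function $\gamma_M$ does not involve the effects in $\mathcal R$ and vanishes outside $\tilde A$. By Step 3, $\gamma_M(\tilde{\boldsymbol t},\cdot)$ does not depend on $x_m$.

Comparing $g$ with the competitor $X_{\mathcal E,J}$ gives
$$\mathbb EG_M^2\le\mathbb Eg^2\le\Delta_{\mathcal E}^2+4\sigma^2/(p_{\mathcal E}w_J),\tag{13}$$
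uniformly in $M$. By (13) and the Cauchy–Schwarz inequality, for any fixed effects in $\mathcal R$,
$$\mathbb EG_M=\Delta_{\mathcal E}P(A)-\mathbb E[g;(F_M\cap H_M)^c]\ \longrightarrow\ \Delta_{\mathcal E}P(\tilde A).$$

Apply weak compactness and Mazur's lemma in $L^2$, under the law with zero effects in $\mathcal R$. After passing to a subsequence, we obtain finite convex combinations of $G_M,G_{M+1},\dots$ that converge almost surely to a limit $G$ as $M\to\infty$.

The laws of the data of $\mathcal R$ are mutually equivalent, so this convergence holds under each of them. Under each, (13) gives uniform integrability and, by Fatou's lemma, $\mathbb EG^2<\infty$. Hence $\mathbb EG=\Delta_{\mathcal E}P(\tilde A)$ at every parameter value.

Every sample point eventually lies in $H_M$. So $G$ is almost surely the limit of the same convex combinations of the $\gamma_M(\tilde{\boldsymbol T},\tilde{\boldsymbol X})$. It is thus a function of $(\tilde{\boldsymbol T},\tilde{\boldsymbol X})$ that vanishes outside $\tilde A$ and does not depend on $x_m$ on the path $\tilde{\boldsymbol t}$.

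By uniqueness, $G=\tilde\Delta_{\mathcal E}$ almost surely. On the path $\tilde{\boldsymbol t}$, the vector $\tilde{\boldsymbol X}$ has an everywhere positive density, by (10). There, $\tilde\Delta_{\mathcal E}$ consequently agrees Lebesgue-almost everywhere with a function that does not depend on $x_m$.

**Step 5: the contradiction.** Fix $i\in\mathcal E$, and condition on the path $\tilde{\boldsymbol t}$ and on $\tilde{\boldsymbol X}=\boldsymbol x$. By the product structure in (10), the walk (2) of subpopulation $i$ is conditioned only on the constraints $\bar X_{i,l}>c_l$ for $j\le l<J$.

Condition also on $\bar X_{i,j}=y$, where necessarily $y>c_j\ge x_m$. Without the remaining constraints, $\bar X_{i,J-1}$ would have mean $x_i+\zeta(y-x_i)$, where
$$\zeta=\frac{V_{i,J-1}-V_{i,J}}{V_{i,j}-V_{i,J}}>0 .$$

If $j=J-1$, there are no remaining constraints. Otherwise, their probability given $\bar X_{i,J-1}$ is non-decreasing in its value. This is because the intermediate values form a Gaussian bridge, with fixed covariance and with means that increase with that endpoint. Reweighting by a non-decreasing function cannot lower a mean. So the conditional mean of $\bar X_{i,J-1}$ is at least $x_i+\zeta(x_m-x_i)$, and (7) gives
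$$\tilde\Delta_i\le x_i-\frac{W_{J-1}}{w_J}\,\zeta\,(x_m-x_i).$$

Averaging over $i\in\mathcal E$ shows that $\tilde\Delta_{\mathcal E}\to-\infty$ as $x_m\to\infty$ with the other coordinates fixed. This contradicts Step 4, so no UMVCUE exists. ∎
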